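# Raise-The-Bar: The Exact Power of Constant-Time Client-Side Server Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In client-side server selection, each user of a content delivery network chooses among a few servers by watching its own cache hits and misses. We determine how close such users can come, in time independent of the size of the system, to a planner who knows all demands and fills every cache. The servers run unmodified LRU. Each user issues unit-rate Poisson requests for one fixed object and has at most $\sigma$ candidate servers. The network, the cache sizes and the sharing of objects are arbitrary. Users exchange no messages, but they have a common clock and random seed, and they may bypass the caches.

For any $1\le\beta\le\sigma$, we give an algorithm whose expected average hit rate is at least $1-(1-\beta/\sigma)^\sigma$ times that of the best placement in caches $\beta$ times smaller, less an additive $\varepsilon$. Its convergence time is a polynomial, of high degree, in $\sigma/\varepsilon$ alone. We prove that no better ratio can be guaranteed in time independent of the instance, even with programmable servers and requests that carry messages. We also show that serving every user, rather than almost every user, can take linear time.

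## I. Introduction

A content delivery network (CDN) performs well when each user is sent to a server that already holds the object it wants. Users who want the same object should share a copy, and users who want different objects should spread out. A planner who sees the whole network can arrange this by solving a placement problem.

Often there is no such planner. A media player that uses several CDNs controls none of their caches and cannot see the other users. It chooses where to send its requests and observes which of them hit. Each observation also disturbs the system, since a miss may evict somebody else's object.

### A. Going with the winner on an arbitrary network

Liu, Sitaraman and Towsley [1] gave a model for this setting. Their users try a few random servers and keep the first one that supplies a long run of hits. With equally many users, servers and objects, and caches of at least a suitable constant size, they show that two choices give every user a 100% hit rate in polylogarithmic time.

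Their convergence analysis relies on random candidate sets and takes no advantage of users who share a copy. In particular, it needs at least as many cache slots as users. Yet sharing is the purpose of a cache, and it makes the planner's problem NP-hard [2]. This leaves the basic question about client-side selection open: *on an arbitrary network with arbitrary demand, how much is lost by leaving the decisions to the clients?*

### B. Our contributions

We keep the LRU servers, fixed Poisson demands and hit/miss feedback of [1]. We give the users three further abilities: they can read a common clock, they hold a common random seed, and they may fetch from the origin without contacting a cache. The answer to the question is then
$$\rho(\sigma,\beta)=1-(1-\beta/\sigma)^\sigma ,$$
where $\sigma$ bounds the number of candidates per user and the planner's caches are $\beta\in[1,\sigma]$ times smaller than the real ones.

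*(1)* In Section II, we give an algorithm that attains, in expectation, $\rho(\sigma,\beta)$ times the planner's average hit rate, less $\varepsilon$. Its convergence time does not depend on the number of users, servers or objects, or on the cache sizes. Users need to know none of these. Three cases stand out, each up to the additive $\varepsilon$.

- With one candidate each, users can make an LRU cache perform like the best static cache.
- With $\beta=1$, they attain $1-(1-1/\sigma)^\sigma>1-1/e$, the ratio of the centralized algorithm of [2].
- With two candidates and caches twice as large as the planner's, they match the planner on every network.

The result allows hits at different servers to have different values. It therefore covers server-to-user latency, which [1] left for future work.

*(2)* In Section III, we show that $\rho(\sigma,\beta)$ is optimal for every $\sigma$ and $\beta$ among algorithms whose convergence time is independent of the instance. This holds even if servers are programmable and requests carry messages. Thus those features do not improve the ratio that can be guaranteed in bounded time.

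*(3)* Also in Section III, we show that the polylogarithmic convergence of *all* users in [1] does not extend to arbitrary networks. Linear time can be necessary, whatever constant factor of spare capacity is provided.

These results concern what is possible in the model. Our time bound has a very high degree, and we do not claim that the algorithm is practical as it stands.

## II. Hit Rate Maximization on Arbitrary Networks

### A. Problem Formulation

There are $n$ users. User $u$ wants an object $a_u$ and has an unordered set $S_u$ of at most $\sigma$ candidate servers. A hit at $s\in S_u$ has value $v_{us}\in[0,1]$, for instance the normalized time saved relative to the origin. Server $s$ has an LRU cache of $\kappa_s\ge1$ objects, with arbitrary initial contents.

Users generate requests as independent Poisson processes of rate 1. A user may forward a request to any subset of its candidates, and it immediately learns which of them hit. The value of the request is the largest $v_{us}$ among those hits. If there is no hit, the object comes from the origin and the value is 0.

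Users are anonymous. Each knows the names of its object and its candidates, its own values, the time, and the parameters $\sigma,\beta,\varepsilon$. Each has private coins. The common seed is a table of independent uniform numbers in $[0,1]$, indexed by names and integers, and drawn independently of the instance. It models a hash function shipped with the client software.

Let $V(t)$ be the expected value of a request issued at time $t$, averaged over the users. When all values are 1, this is the average hit rate. The benchmark is
$$\mathrm{OPT}_\beta=\max_{|P_s|\le\kappa_s/\beta}\ \frac1n\sum_u\max\{v_{us}:s\in S_u,\ a_u\in P_s\},$$
where $P_s$ is the set of objects placed at $s$ and $\max\emptyset=0$. The cache contents always form a placement, so every scheme has $V(t)\le\mathrm{OPT}_1$.

### B. The RaiseTheBar Algorithm

The basic step is an auction for the slots of one server. Users bid with their request rates. Each withdraws when its measured hit rate falls below a slowly rising bar. The server is unaware that an auction is taking place.

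Let $\delta\le1/50$ be the reciprocal of an integer, and put $\nu=\delta^8$ and $\tau=\delta^{-18}$.

> **Procedure Auction$(s,w)$**, run by user $u$ with bid $w\in[0,1]$
>
> 1. Read two numbers $\xi,\xi'$ from the seed, indexed by the auction number, $s$ and $a_u$. Set $\lambda_u=\max(w,\delta)e^{-\delta\xi}$.
> 2. For each bar $\theta=\delta^5,\delta^5+\nu,\dots,1-\delta^5$, hold a round of length $8\tau/\delta$.
>    - Forward each request to $s$ independently with probability $\lambda_u$.
>    - Ignore the first forwarded request of the round. Estimate the hit rate by the fraction of hits among the next $\tau$.
>    - If there were too few requests, or the estimate is below $\theta$, withdraw from this auction at the end of the round.
> 3. The user *wins* if it never withdrew and $\xi'\ge\delta$.

An auction lasts at most $8\delta^{-27}$ time units. The number $\xi$ breaks ties between objects, and $\xi'$ removes a possible small excess of winning objects.

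Users adjust their bids between auctions. Write $x_+=\max(x,0)$. Call a function $\phi$ on $[0,1]^{S_u}$ an *$L$-utility* if it is concave and
$$\phi(q)-\phi(y)\le L\sum_s(q_s-y_s)_+\quad\text{for all }q,y.$$

> **Procedure Learn$(\phi_u,L)$**, run by user $u$
>
> Set $w^1=0$. For $j=1,\dots,K=\delta^{-2}$:
>
> 1. Choose $q^j\in[0,1]^{S_u}$ maximizing $\phi_u(q)-L\,w^j\cdot q$.
> 2. Run Auction$(s,w^j_s)$ at all $s\in S_u$ in parallel. Let $I^j_s$ indicate a win at $s$.
> 3. Let $w^{j+1}$ be $w^j+\delta(q^j-I^j)$, with each coordinate clipped to $[0,1]$.
>
> Return the win frequencies $y=\frac1K\sum_jI^j$.

The full algorithm calls Learn three times. For $0<\varepsilon<1$, set
$$\alpha=\frac{\varepsilon}{12\sigma^2},\qquad \gamma=1-\frac\alpha\beta,\qquad \Lambda=\alpha^{-4},\qquad \delta=\frac1{\lceil8\sigma/\alpha^5\rceil}.$$
For a nonnegative vector $y$, define
$$f_u(y)=\max\Big\{\sum_sv_{us}p_s:\ 0\le p_s\le y_s,\ \sum_sp_s\le1\Big\}.$$
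Operations on vectors are coordinatewise.

> **Algorithm RaiseTheBar**, run by user $u$
>
> 1. Call Learn with $\phi_u(y)=\sum_s\min(y_s,1-\alpha)$ and $L=1$, obtaining $y^1$. Set $y^0=\min(y^1,1-\alpha)$ and the *reserve* $r=\gamma y^0$.
> 2. Call Learn with $\phi_u(y)=f_u\big((y-r)_+/\alpha\big)-\Lambda\sum_s(r_s-y_s)_+$ and $L=\Lambda$, obtaining $y^2$. Set $y^*=(y^2-r)_+/\alpha$ and $\hat y=\min(1,\beta y^*)$.
> 3. Call Learn with $\phi_u(y)=-\sum_s(\hat y_s-y_s)_+$ and $L=1$, obtaining $y^3$.
> 4. For each $s\in S_u$, obtain a uniform $J_s\in\{1,\dots,K\}$ from the seed, indexed by $s$ alone. Among the servers $s$ at which $u$ won auction $J_s$ of step 3, *decide* on one of largest value and send all later requests there. If there is none, use the origin.

To exploit the factor $\beta$, users would like to optimize for the planner's smaller caches and then scale the solution up. The difficulty is that an LRU cache reveals nothing about its load until it is overloaded. Step 1 therefore fills each contended cache with a reserve, leaving a gap of about $\alpha\kappa_s/\beta$. Step 2 optimizes within this gap, which is a scale model of the planner's cache. Step 3 realizes the scaled-up solution.

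### C. Analysis of Algorithm RaiseTheBar

*Definitions.* Consider one server of size $\kappa$ that receives independent Poisson streams from its users. Let $x_a$ be the total rate for object $a$. When $x_a>0$, let $h_a(x)$ be the probability that fewer than $\kappa$ distinct other objects are requested before the first request for $a$. Following [1], a server is *overbooked* if its users request more than $\kappa$ distinct objects.

**Lemma 1.**

*(i) $\sum_ah_a(x)\le\kappa$.*

*(ii) From any initial cache state, the second and later requests of a fixed user of $a$ hit independently, each with probability $h_a(x)$. After time $t$, object $a$ is cached with probability at least $h_a(x)-e^{-x_at}$.*

*(iii) Let $1\le k\le\kappa$ be an integer, and let $B$ be a set of at most $\kappa-k+1$ objects. Let $x_{\rm out}$ be the total rate outside $B$. For $b\in B$ with $x_b>0$,*
$$1-h_b(x)\le\frac{x_{\rm out}}{x_{\rm out}+kx_b}.$$

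*Proof.* (i) The number $h_a$ is the probability that $a$ is among the first $\kappa$ distinct objects requested.

(ii) Under LRU, a previously requested object $a$ is cached exactly when fewer than $\kappa$ distinct other objects have been requested since its latest request. The sequence of senders is i.i.d. Cut it at the requests of the fixed user. The blocks between consecutive cuts are i.i.d., and each determines whether the request closing it hits. A block read backwards, followed by the request opening it, has the law of an i.i.d. sequence stopped at that user. The hit probability is therefore $h_a$.

For the second claim, extend the streams to negative times and read backwards from $t$. A request for $a$ is met before time 0 except with probability $e^{-x_at}$.

(iii) If $\kappa$ distinct objects precede $b$, then at least $k$ requests from outside $B$ precede it. For $x_{\rm out}>0$, this has probability $(1+x_b/x_{\rm out})^{-k}\le(1+kx_b/x_{\rm out})^{-1}$. For $x_{\rm out}=0$, it is impossible. ∎

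The next lemma says that LRU turns an advantage in request rate into at least the same advantage in the odds of a hit. It holds for every cache size and all competing rates, which is why an auction's length can be independent of the instance.

**Lemma 2.** *Let $a\ne b$, let $x'\le x$ coordinatewise, and suppose $x'_b\ge cx_a>0$ with $c\ge1$. Then*
$$h_b(x')\ge\frac{c\,h_a(x)}{1+(c-1)h_a(x)}.$$

*Proof.* Let $F(t)$ be the probability that, under $x$, fewer than $\kappa$ distinct objects other than $a$ are requested in $[0,t]$. The function $F$ is nonincreasing. If the event holds on an interval, it holds on both parts of any split. Hence $F(t+t')\le F(t)F(t')$.

Let $E$ be exponential with rate $cx_a$, and put $q=\mathbb E F(E)$. Since $x'_a\le x_a\le x'_b\le x_b$, the competitors of $b$ under $x'$ can be matched to those of $a$ under $x$ with no larger rates. Together with $x'_b\ge cx_a$, this gives $h_b(x')\ge q$.

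An exponential variable of rate $x_a$ is a sum of $N$ independent copies of $E$, where $N\ge1$ is an independent geometric variable of mean $c$. Submultiplicativity gives
$$h_a(x)\le\mathbb E\,q^N=\frac{q}{c-(c-1)q}.$$
Solving for $q$ proves the lemma. ∎

We now show that an auction nearly selects the objects with the largest total bids.

**Lemma 3.** *Suppose $D$ users run an auction at a server of size $\kappa$, with bids $w_u$. Let $I_u$ indicate that $u$ wins. Put $k=\lceil\delta^3\kappa\rceil$ and $\kappa'=\kappa-k+1$.*

*(i) There is a random set $A$ of at most $\kappa'$ objects such that $\mathbb P(I_u=1,\ a_u\notin A)\le e^{-1/\delta}$ for every $u$.*

*(ii) For any numbers $z_a\in[0,1]$ with $\sum_az_a\le\kappa$,*
$$\mathbb E\sum_uw_uI_u\ge\sum_uw_uz_{a_u}-7\delta D.$$

*Proof.* Note that $(1-\delta^3)\kappa\le\kappa'\le\kappa$. Say that a user *errs* if, in some round in which it is present, it forwards too few requests or its estimate differs by more than $\nu$ from that round's $h_{a_u}$.

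Condition on the numbers $\xi$. Given the past, rates are constant within a round, and a present user forwards a Poisson number of requests with mean at least $4\tau$. By Lemma 1(ii) and the Chernoff and Hoeffding bounds, it errs in that round with probability at most $e^{-\tau}+2e^{-2\tau\nu^2}\le3e^{-2/\delta^2}$. There are at most $\delta^{-8}$ rounds. So each user errs with probability at most $p_0=e^{-1/\delta^2}$.

(i) Let $A_0$ consist of the objects with $h_a\ge1-\delta^3$ in the last round, and let $m=|A_0|$. Lemma 1(i) gives $\kappa\ge(1-\delta^3)m$. Let $A_1$ consist of the objects in $A_0$ with $\xi'\ge\delta$. Every winner that does not err has its object in $A_1$.

If $m>\kappa'$, then $1\le m-\kappa'\le2\delta^3m\le\delta m/2$. In particular, $m\ge\delta^{-3}/2$. The number of objects removed from $A_0$ is binomial with parameters $m$ and $\delta$. It is below $\delta m/2$ with probability at most $e^{-\delta m/8}\le e^{-3/\delta}$. Take $A=A_1$ if $|A_1|\le\kappa'$, and $A=\emptyset$ otherwise. The claim follows from $p_0+e^{-3/\delta}\le e^{-1/\delta}$.

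(ii) Let $G_a=\sum_{u:a_u=a}\lambda_u$ and $H_b=\{a:G_a>e^{-\delta^2}G_b\}$. Call $b$ *safe* if $G_b\ge\delta D/\kappa$ and $|H_b|\le\kappa'$. Safety depends only on the numbers $\xi$.

Fix a safe $b$. Suppose that the erring users of $b$ have total rate at most $\delta^3G_b$, and that at most $\delta^{10}D$ users err altogether. By Markov's inequality, this fails with probability at most $p_0(\delta^{-3}+\delta^{-10})$. We prove by induction that
$$h_b\ge\theta+\nu\quad\text{in the round with bar }\theta. \tag{1}$$
If (1) held in all earlier rounds, then only erring users of $b$ have withdrawn. Hence $x_b\ge(1-\delta^3)G_b$ and $kx_b\ge\delta^4D/2$.

In the first round, Lemma 1(iii) with $B=H_b$ and $x_{\rm out}\le D$ gives $h_b\ge\delta^4/3\ge\delta^5+\nu$. In a later round there are two cases.

- *Every present user with an object outside $H_b$ errs.* Then $x_{\rm out}\le\delta^{10}D$. Lemma 1(iii) gives $1-h_b\le2\delta^6\le\delta^5-\nu$, which implies (1).

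- *Some present user with an object $a\notin H_b$ does not err.* It passed the previous bar, so in the previous round $h_a\ge\theta':=\theta-2\nu$. Its object then had rate at most $e^{-\delta^2}G_b$. Apply Lemma 2 to the previous and current rates, with $c=1+\delta^2/2\le(1-\delta^3)e^{\delta^2}$. Since $\theta'(1-\theta')\ge\delta^5/4$,
$$h_b\ge\theta'+\frac{(c-1)\theta'(1-\theta')}{1+(c-1)\theta'}\ge\theta'+\frac{\delta^7}{16}\ge\theta+\nu.$$

This proves (1). Allowing for its own error and for $\xi'$, each user of a safe object wins with probability at least $1-p_0(1+\delta^{-3}+\delta^{-10})-\delta\ge1-2\delta$.

It remains to weigh the safe objects. Let $B$ consist of the $\kappa'$ requested objects with largest $G_a$, or all of them if there are fewer. Since $|\lambda_u-w_u|\le\delta$,
$$\sum_{b\in B}G_b\ge\frac{\kappa'}\kappa\sum_aG_az_a\ge\sum_uw_uz_{a_u}-(\delta+\delta^3)D.$$
The members of $B$ with $G_b<\delta D/\kappa$ contribute at most $\delta D$.

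If $b\in B$ and $|H_b|>\kappa'$, then $G_b\in[g,e^{\delta^2}g)$, where $g$ is the $\kappa'$-th largest value of $G$ among the other objects. Now $\ln G_b$ is uniform on an interval of length $\delta$, independently of $g$. This event therefore has probability at most $\delta$, and such objects contribute at most $\delta D$ in expectation.

All other members of $B$ are safe. Passing from rates back to bids costs at most $\delta D$. Users of safe objects who fail to win cost at most $2\delta D$ in expectation. The total loss is at most $7\delta D$. ∎

A *fractional placement* is an array $z_{as}\in[0,1]$ with $\sum_az_{as}\le\kappa_s$ for every $s$. We also index it by users, through $z_{us}=z_{a_us}$. For an array $g$ indexed by users, or by pairs $(u,s)$ with $s\in S_u$, let $\langle g\rangle$ be the expected sum of its entries divided by $n$. Put $\eta=8\sigma\delta$.

**Lemma 4.** *Suppose every user calls Learn with an $L$-utility $\phi_u$, and let $y$ be the array of outputs.*

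*(i) $\langle\phi(y)\rangle\ge\langle\phi(z)\rangle-L\eta$ for every fractional placement $z$ determined before the call.*

*(ii) There is a fractional placement $\bar z$, determined by the end of the call, with $\langle(y-\bar z)_+\rangle\le\eta/2$.*

*Proof.* (i) Fix a user and a candidate $s$, and put $d^j=q^j_s-I^j_s$. For $w^*\in\{0,1\}$,
$$(w^{j+1}_s-w^*)^2\le(w^j_s-w^*)^2+2\delta(w^j_s-w^*)d^j+\delta^2.$$
Sum over $j$ and take the better choice of $w^*$. With $\bar q=\frac1K\sum_jq^j$, this gives
$$(\bar q_s-y_s)_+\le\frac1K\sum_jw^j_sd^j+\delta.$$
Using the two properties of an $L$-utility and then the choice of $q^j$, we get
$$\begin{aligned}\phi_u(y)&\ge\frac1K\sum_j\big[\phi_u(q^j)-Lw^j\cdot(q^j-I^j)\big]-L\sigma\delta\\&\ge\phi_u(z)+\frac LK\sum_jw^j\cdot(I^j-z)-L\sigma\delta.\end{aligned}$$
Sum over users and apply Lemma 3(ii) to each auction, conditionally on its past. There are at most $\sigma n$ pairs $(u,s)$, so the loss per user is at most $7L\sigma\delta+L\sigma\delta=L\eta$.

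(ii) Let $\bar z_{as}$ be the fraction of the auctions at $s$ whose set $A$ contains $a$. Lemma 3(i) gives $\langle(y-\bar z)_+\rangle\le\sigma e^{-1/\delta}\le\eta/2$. ∎

Lemmas 3 and 4 lead to our main result, which is proved in Appendix A.

**Theorem 5.** *Let $\sigma\ge1$ be an integer, $1\le\beta\le\sigma$ and $0<\varepsilon<1$. There is a time $T=(\sigma/\varepsilon+1)^{O(1)}$ such that, on every instance of the model of Section II-A, RaiseTheBar has finished by time $T$ and*
$$V(t)\ge\rho(\sigma,\beta)\,\mathrm{OPT}_\beta-\varepsilon\qquad\text{for all }t\ge T.$$
*Moreover, with probability at least $1-ne^{-1/\varepsilon}$, no server is overbooked after the decisions. In that event, every user that decided on a server suffers at most one further miss.*

The proof gives $T\le25\delta^{-29}$, with $1/\delta=O(\sigma^{11}/\varepsilon^5)$.

### D. The case when $\beta=\sigma$

Since $\rho(\sigma,\sigma)=1$, caches $\sigma$ times larger make up for the absence of a planner.

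**Corollary 6.** *Suppose all values are 1 and some placement with at most $\kappa_s/\sigma$ objects at each server $s$ serves every user. Then RaiseTheBar with $\beta=\sigma$ reaches expected average hit rate at least $1-\varepsilon$ in time independent of the instance. If $n\ge2$ and $\varepsilon=n^{-2}$, it gives every user a 100% hit rate in time polynomial in $\sigma n$, with probability $1-O(1/n)$.*

*Proof.* The first claim is Theorem 5. With $\varepsilon=n^{-2}$, the expected number of users left to the origin is at most $1/n$. Some server is overbooked with probability at most $ne^{-n^2}$. ∎

## III. Limits of Client-Side Selection

Could more capable servers improve the ratio? Call a protocol *request-driven* if information passes only between a user and its candidates, and only when that user issues a request. Messages and replacement rules are otherwise arbitrary. A server initially knows only its name, its cache size, the parameters, the clock and the seed. Every algorithm in our model is request-driven.

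**Theorem 7.** *Let $\sigma\ge2$, $1\le\beta\le\sigma$, $0<\varepsilon<1$ and $T<\infty$. For every request-driven protocol, there is an instance with $\sigma$ candidates per user, unit values and $\mathrm{OPT}_\beta=1$ on which*
$$V(T)\le\rho(\sigma,\beta)+\varepsilon.$$

Corollary 6 takes polynomial time to serve the last few users. The next theorem shows that polynomial time is needed. Say that an algorithm *settles by time $T$* if by then every user has irrevocably decided on a server and no server is overbooked.

**Theorem 8.** *Let $\kappa,m\ge1$ be integers and $T\ge0$. For every algorithm in the model of Section II-A, there is an instance with $n=\kappa m+1$ users, $\sigma=2$ and caches of size $\kappa$ with the following properties. One slot per server suffices to serve all users, yet the algorithm fails to settle by time $T$ with probability at least*
$$2^{-\kappa-1}-\kappa(T+2)/m.$$
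*For fixed $\kappa$, settling with probability tending to 1 therefore requires $T=\Omega(n)$.*

The proofs are in Appendices B and C.

## IV. Related Work

The closest work on server selection is [1]. Its algorithm is a noisy form of parallel peeling on a random hypergraph, a process analyzed in [8]. Our theorems apply to all networks and compare against a planner that exploits sharing. They do not subsume the polylogarithmic bound of [1] for all users on random instances.

For the planner's problem, Shanmugam et al. [2] obtain $1-(1-1/\sigma)^\sigma$ by centralized linear programming when a user's candidates have equal values. Fleischer et al. [4] obtain essentially $1-1/e$ for a more general distributed caching problem, with a matching hardness result. Ioannidis and Yeh [3] converge to $1-1/e$ with a distributed algorithm in which caches collect measurements from messages and choose their own contents. These guarantees are multiplicative, whereas ours has an additive $\varepsilon$.

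Other schemes coordinate caches through modified replacement rules [5], [6] or Gibbs sampling [7]. Their optimality results are asymptotic, and those of [5], [6] use the characteristic-time approximation. Dehghan et al. [9] maximize utilities of hit rates by setting timers in the cache. All of these methods require control of the servers. We know of no earlier constant-factor guarantee on arbitrary networks with shared objects for clients that see only hits and misses from unmodified LRU caches.

Several of our tools are standard. The rising bar imitates an ascending clock auction [10]. Independence of a user's successive outcomes is already used in [1]. The submultiplicativity in Lemma 2 is the "new better than used" property of reliability theory [11]. Learn is online gradient descent [12] on dual variables, in the manner of [13]. The rounding inequality adapts that of Goemans and Williamson [14], and comparison with a smaller cache goes back to Sleator and Tarjan [15]. Theorem 7 combines random constructions of high girth [16] with covering and locality arguments [17], [18]. The new ingredients are the auction conducted through an LRU cache and the reserve that lets clients emulate a smaller cache.

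## V. Conclusion

For fixed Poisson demands, users with a common clock, a common seed and access to the origin can steer unmodified LRU caches to the ratio $1-(1-\beta/\sigma)^\sigma$, up to an additive $\varepsilon$, in time independent of the instance. No request-driven protocol guarantees a better ratio in bounded time. It remains open whether the ratio can be reached in a practical amount of time, and whether the common seed can be removed at a polylogarithmic cost.

## Appendix

### A. Detailed Proof of Theorem 5

The parameters satisfy $\alpha\le1/12$ and $\eta\le\alpha^5$. Write $\rho=\rho(\sigma,\beta)$. Let $n_{as}$ count the users of object $a$ that have $s$ as a candidate, and let $D_s=\sum_an_{as}$. Then $\sum_sD_s\le\sigma n$. We ignore servers with $D_s=0$.

The functions in the first and third calls are 1-utilities, and we check the second below. Let $z^1,z^2$ be the placements that Lemma 4(ii) supplies for the first two calls. Put $z^0=\min(z^1,1-\alpha)$. There are five steps.

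**(1) Building the reserve.** Define
$$M_s=\max\Big\{\sum_an_{as}z_a:\ 0\le z_a\le1-\alpha,\ \sum_az_a\le\kappa_s\Big\},$$
$$\mathrm{gap}_s=M_s-\sum_an_{as}z^0_{as}\ge0.$$
With $M=\frac1n\sum_sM_s$, Lemma 4 gives $\langle y^0\rangle\ge M-\eta$ and $\langle(y^0-z^0)_+\rangle\le\eta/2$. Also $\langle z^0\rangle\le M$. Since $|y^0-z^0|=z^0-y^0+2(y^0-z^0)_+$, it follows that
$$\langle|y^0-z^0|\rangle\le2\eta,\qquad\frac1n\mathbb E\sum_s\mathrm{gap}_s\le2\eta. \tag{2}$$

**(2) Optimizing above the reserve.** The function in the second call can be written as
$$\phi_u(y)=\max_{p\ge0,\ \sum_sp_s\le1}\Big[\sum_sv_{us}p_s-\Lambda\sum_s(r_s+\alpha p_s-y_s)_+\Big]. \tag{3}$$
Indeed, with $\tilde y=(y-r)_+/\alpha$, we have $(r+\alpha p-y)_+=(r-y)_++\alpha(p-\tilde y)_+$. Since $\Lambda\alpha\ge1$, the maximum is attained with $p\le\tilde y$. The bracket in (3) is jointly concave in $(p,y)$, and it is nondecreasing and $\Lambda$-Lipschitz in each $y_s$. So $\phi_u$ is a $\Lambda$-utility.

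Let $o$ be the indicator array of a placement attaining $\mathrm{OPT}_\beta$. Then $z=\gamma z^0+\alpha o$ is a fractional placement: its entries are at most 1, and its sum at $s$ is at most $\gamma\kappa_s+\alpha\kappa_s/\beta=\kappa_s$. In (3), let $p$ indicate the user's best server under $o$, or be zero if there is none. This gives
$$\langle\phi(z)\rangle\ge\mathrm{OPT}_\beta-\Lambda\langle(y^0-z^0)_+\rangle.$$
By Lemma 4(i),
$$\langle f(y^*)\rangle-\Lambda\langle(r-y^2)_+\rangle\ge\mathrm{OPT}_\beta-2\Lambda\eta.$$
As $f_u\le1$ and $\Lambda\eta\le\alpha$, we obtain
$$\langle f(y^*)\rangle\ge\mathrm{OPT}_\beta-2\alpha,\qquad\langle(r-y^2)_+\rangle\le\alpha^4+2\eta. \tag{4}$$

Define the shortfall $\mathrm{short}_s=\sum_an_{as}(\gamma z^0_{as}-z^2_{as})_+$. We have
$$(\gamma z^0-z^2)_+\le|z^0-y^0|+(r-y^2)_++(y^2-z^2)_+.$$
Together with (2), (4) and Lemma 4(ii), this yields
$$\frac1n\mathbb E\sum_s(\mathrm{gap}_s+\mathrm{short}_s)\le\alpha^4+7\eta\le2\alpha^4. \tag{5}$$

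**(3) Scaling up.** Put $\hat z=\min\big(1,\frac\beta\alpha(z^2-\gamma z^0)_+\big)$. By (2) and Lemma 4(ii),
$$\langle(\hat y-\hat z)_+\rangle\le3\beta\eta/\alpha\le3\sigma\alpha^4. \tag{6}$$
We construct a fractional placement $z'$ such that, at each server,
$$\sum_an_a(\hat z_a-z'_a)_+\le2\sigma\alpha D+2\sigma\alpha^{-3}(\mathrm{gap}+\mathrm{short}). \tag{7}$$
The subscript $s$ is omitted here. Let $\mu=\alpha^2D/\kappa$, and call an object *large* if $n_a\ge\mu$.

*Case 1: there are at most $\kappa/(1-\alpha)$ large objects.* Set $z'_a=1-\alpha$ on large objects and 0 elsewhere. Large objects contribute at most $\alpha D$ to the left side of (7). The others contribute at most $\mu\sum_a\hat z_a\le\mu\beta\kappa/\alpha=\alpha\beta D$. So (7) holds.

*Case 2: there are more than $\kappa/(1-\alpha)$ large objects.* Let $Q=\{a:n_a\ge\mu/2\}$ and $m=\kappa-\sum_{a\in Q}z^0_a$. Modify $z^0$ by deleting its mass outside $Q$, which is at most $m$, and adding mass $m$ to large objects. There are enough large objects to do this without exceeding $1-\alpha$. The objective defining $M_s$ rises by at least $\mu m/2$. Therefore $m\le2\,\mathrm{gap}/\mu$, and
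$$\begin{aligned}\sum_a(z^2_a-\gamma z^0_a)_+&\le\kappa-\sum_{a\in Q}\min(z^2_a,\gamma z^0_a)\\&\le\kappa-\gamma(\kappa-m)+\frac{2\,\mathrm{short}}\mu\\&\le\frac{\alpha\kappa}\beta+\frac{2(\mathrm{gap}+\mathrm{short})}\mu.\end{aligned}$$
Thus $\sum_a\hat z_a\le(1+\chi)\kappa$, where $\chi=2\beta(\mathrm{gap}+\mathrm{short})/(\alpha^3D)$. Set $z'=\hat z/(1+\chi)$. The left side of (7) is at most $\chi D$, so (7) holds again.

By (5) and (7), $\langle(\hat z-z')_+\rangle\le2\sigma^2\alpha+4\sigma\alpha\le6\sigma^2\alpha$. The placement $z'$ is determined before the third call. Applying Lemma 4(i) to it and using (6), we get
$$\langle(\hat y-y^3)_+\rangle\le3\sigma\alpha^4+6\sigma^2\alpha+\eta\le7\sigma^2\alpha. \tag{8}$$

**(4) Deciding on a server.** Let $R_u(y)$ be the expected largest value in a random subset of $S_u$ that contains each $s$ independently with probability $y_s$. The indices $J_s$ are independent of each other and of all the auctions. Given the auctions, the expected value of the server chosen by $u$ is therefore $R_u(y^3)$. A coordinatewise coupling gives
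$$R_u(y^3)\ge R_u(\hat y)-\sum_s(\hat y_s-y^3_s)_+.$$

For $\omega\in[0,1]$, let $Y_\omega=\min\big(1,\sum_{s:v_{us}>\omega}y^*_s\big)$. We claim that
$$1-\prod_{s:v_{us}>\omega}(1-\hat y_s)\ge1-(1-\beta Y_\omega/\sigma)^\sigma\ge\rho Y_\omega.$$
The first inequality is immediate if one of the factors is zero. Otherwise each factor equals $1-\beta y^*_s$. Pad the product to $\sigma$ factors with ones and apply the AM–GM inequality. The second inequality follows from concavity in $Y_\omega\in[0,1]$.

The left side integrates over $\omega$ to $R_u(\hat y)$. For every $p$ allowed in the definition of $f_u(y^*)$,
$$\sum_sv_{us}p_s=\int_0^1\sum_{s:v_{us}>\omega}p_s\,d\omega\le\int_0^1Y_\omega\,d\omega.$$
Hence $R_u(\hat y)\ge\rho f_u(y^*)$. By (4) and (8),
$$\langle R(y^3)\rangle\ge\rho\,\mathrm{OPT}_\beta-2\alpha-7\sigma^2\alpha. \tag{9}$$

**(5) Bounding later misses.** Let $A_s$ be the set from Lemma 3(i) for auction $J_s$ of the third call at $s$. Let $X_s$ count the users who decide on $s$ with an object outside $A_s$. Then $\mathbb EX_s\le D_se^{-1/\delta}$.

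After the decisions, each user of $s$ sends at rate 1. Lemma 1(iii), with $k=\lceil\delta^3\kappa_s\rceil$, gives
$$\sum_{b\in A_s,\ x_b>0}x_b(1-h_b)\le\kappa_sX_s/k\le\delta^{-3}X_s.$$
The users counted by $X_s$ lose at most one unit of value each. So weighting each user's value by its $h_{a_u}$ lowers (9) by at most $(1+\delta^{-3})\sigma e^{-1/\delta}\le\sigma\delta\le\alpha$.

The three calls take at most $24\delta^{-29}$ time units. Let $T$ be $1/\alpha$ later than their end, so that $T\le25\delta^{-29}$. By Lemma 1(ii), the transient costs at most $e^{-1/\alpha}\le\alpha$ at any $t\ge T$. Altogether,
$$V(t)\ge\rho\,\mathrm{OPT}_\beta-11\sigma^2\alpha\ge\rho\,\mathrm{OPT}_\beta-\varepsilon.$$

Finally, every $X_s$ is zero except with probability at most $\sigma ne^{-1/\delta}\le ne^{-1/\varepsilon}$. In that event no server is overbooked, and an object requested after the decisions is never evicted. ∎

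### B. Proof of Theorem 7

Put $\rho=\rho(\sigma,\beta)$, $\zeta=\varepsilon/5$, $\ell=\lceil1/\zeta\rceil$ and $\kappa=\lceil\beta\ell\rceil$. The catalog has $\sigma\ell$ objects. A $\sigma$-uniform hypergraph defines an instance as follows. Each vertex is a server with an empty cache of size $\kappa$. For each edge and each object, one user wants that object and has that edge as its candidate set. All values are 1.

**(1) A network with no good placement.** Let $d=\lceil\sigma\ell/\zeta^2\rceil$ and $\Delta=\lceil4\sigma^2d/\zeta\rceil$. We claim that for every $g$ there is a hypergraph $H$ such that:

- every degree is at most $\Delta$;
- the incidence graph has no cycle of length at most $g$;
- every placement serves at most a fraction $\rho+4\zeta$ of the users.

Draw $dN$ independent uniform $\sigma$-tuples from $N$ vertices. Fix a placement, and let $p_a$ be the fraction of vertices that hold $a$. The average of $p_a$ over the catalog is at most $\kappa/(\sigma\ell)$. By concavity, the expected fraction of the catalog available on a tuple is
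$$\frac1{\sigma\ell}\sum_a\big(1-(1-p_a)^\sigma\big)\le\rho(\sigma,\kappa/\ell)\le\rho+\zeta.$$
The last step uses that $\rho(\sigma,\cdot)$ is 1-Lipschitz on $[1,\sigma]$. By Hoeffding's inequality, the average over the tuples exceeds $\rho+2\zeta$ with probability at most $e^{-2\sigma\ell N}$. There are at most $2^{\sigma\ell N}$ placements. So with probability $1-o(1)$ as $N\to\infty$, none exceeds $\rho+2\zeta$.

Delete each tuple that repeats a vertex, lies on an incidence cycle of length at most $g$, or has a vertex lying in at least $\Delta$ other tuples. The first kind has expected size at most $d\sigma^2$. The expected number of cycles through $i$ tuples is at most $(d\sigma^2)^i$, so the second kind has expected size $O(1)$. By Markov's inequality, a given tuple is of the third kind with probability at most $\sigma^2d/\Delta\le\zeta/4$.

For large $N$, therefore, at most a fraction $\zeta$ of the tuples is deleted with probability at least $2/3$. Since $(\rho+2\zeta)/(1-\zeta)\le\rho+4\zeta$, the claim follows.

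**(2) A locally identical network with a perfect placement.** Define $H_0$ and $H_1$ on the vertex set $V(H)\times\mathbb Z_\sigma$. For every edge $(s_1,\dots,s_\sigma)$ of $H$ and every $i\in\mathbb Z_\sigma$, include
$$\{(s_1,i),\dots,(s_\sigma,i)\}\ \text{ in }H_0,\qquad\{(s_1,i+1),\dots,(s_\sigma,i+\sigma)\}\ \text{ in }H_1.$$
This pairs the edges, and hence the users, of the two instances.

The hypergraph $H_0$ consists of disjoint copies of $H$, so no placement serves more than a fraction $\rho+4\zeta$ of its users. For $H_1$, split the catalog into $\sigma$ classes of $\ell\le\kappa/\beta$ objects, and store class $i$ at every vertex $(s,i)$. Every edge sees every class, so $\mathrm{OPT}_\beta=1$.

Both incidence graphs cover that of $H$. Around paired edges, their balls of any radius at most $g/2-1$ are therefore isomorphic trees.

**(3) The protocol cannot distinguish them.** Call two users *neighbors* if they share a candidate. Each user has at most $\Gamma=\sigma^2\Delta\ell$ neighbors, including itself. A *chain* for $u$ is a sequence of requests at decreasing times in $[0,T]$. The first is issued by a neighbor of $u$, and each later one by a neighbor of the previous sender.

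The expected number of chains of length $j$ is at most $(\Gamma T)^j/j!$. Choose $j$ to make this at most $\zeta$, and take $g=4j+4$. This is possible because $\Gamma$ does not depend on $g$.

In each instance, name the servers by a uniformly random bijection onto $\{1,\dots,\sigma N\}$. Fix a user $u$ of $H_1$ and its partner in $H_0$. Couple the two executions so that they have the same seed, and the same names, coins and request times on the isomorphic balls of radius $2j+1$.

Suppose $u$ has no chain of length $j$. The requests on its chains then lie within the ball, together with all their senders' candidates. This set of requests contains every earlier request by a neighbor of any of their senders. By induction in time, all of them are handled identically in the two executions. Hence the caches of $u$'s candidates agree with those of its partner's candidates at time $T$.

The probability that some candidate holds $a_u$ at time $T$ thus differs by at most $\zeta$ between the two instances. Averaging over users gives $V(T)\le\rho+5\zeta$ for $H_1$ with random names. Some fixed naming satisfies the same bound. ∎

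### C. Proof of Theorem 8

Take servers $s,t_1,\dots,t_\kappa$ with empty caches, and let all values be 1. For each $i\le\kappa$, there are $m$ users who want object $i$ and have candidates $\{s,t_i\}$. One further user wants a different object and has only the candidate $s$. Placing object $i$ at $t_i$ and the last object at $s$ serves everyone.

Object $i$ misses at most once at $t_i$. At $s$, it misses at most once in any interval without a request from the last user, since at most $\kappa$ objects are requested there during such an interval. Its expected number of misses by time $T$ is therefore at most $T+2$. Fix one user $u_i$ of each object $i$. By symmetry, some $u_i$ sees a miss by time $T$ with probability at most $\kappa(T+2)/m$.

Draw the names of all servers and objects independently and uniformly from a set so large that they collide with probability at most $2^{-\kappa-1}$. Simulate $u_i$ with its actual coins and request times, but report a hit for every forwarded request. Let $B_i$ be the event that the simulated user has not decided on $t_i$ by time $T$. Declare $B_i$ true if $s$ and $t_i$ have the same name.

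Given the seed, symmetry between those two names gives $\mathbb P(B_i)\ge1/2$. Given the seed and the name of $s$, the events $B_i$ are independent and equally likely. Jensen's inequality therefore gives $\mathbb P(\bigcap_iB_i)\ge2^{-\kappa}$.

Suppose all the $B_i$ hold, the names are distinct, and no $u_i$ sees a miss by time $T$. Then each $u_i$ behaves as in its simulation. At time $T$, either some user has not decided on a server, or users of $\kappa+1$ distinct objects have decided on $s$. In both cases the algorithm has not settled.

This happens with probability at least $2^{-\kappa-1}-\kappa(T+2)/m$. Some fixed choice of distinct names attains the same bound. ∎
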